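# Restricted Isometry of Delayed Gaussian Pilots in Asynchronous SCMA: A Change-of-Variables Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay estimation in a sparse code multiple access uplink can be posed as sparse recovery, with a sensing matrix made of delayed copies of the users' pilots. Wheeler, Tripp, and Natarajan proved that for Gaussian pilots this matrix has the restricted isometry property with high probability. Their proof treats three kinds of Gram entries separately, splits dependent sums into independent ones, and imports two concentration inequalities. We give a short proof that needs none of these steps. Subtracting a multiple of a delayed pilot from a pilot is a triangular change of variables, and its Jacobian controls every Gram entry in the same way. The argument is self-contained and recovers the full theorem with better constants.

**Index Terms:** SCMA, delay estimation, restricted isometry property, Toeplitz matrices

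## I. Introduction

Future wireless networks are expected to serve more devices than they have orthogonal resource elements (REs). Sparse code multiple access (SCMA) [1] meets this demand by letting a few users share each RE. When the users are not synchronized, the receiver must find their delays before it can decode.

Building on Applebaum *et al.* [2], Wheeler, Tripp, and Natarajan [3] estimate these delays by compressed sensing. Their main theoretical result, Theorem 1 of [3], establishes the restricted isometry property (RIP) for the matrix of delayed Gaussian pilots. The difficulty is dependence, since each pilot symbol appears in many columns. In this paper we observe that this dependence is triangular, so that one substitution in a Gaussian integral takes care of it.

### A. Related Work

The closest work is [3] and the argument of Haupt *et al.* [4] that it adapts. Both bound the entries of the Gram matrix and then apply Gershgorin's theorem. In [3], column norms are handled by the Laurent–Massart inequalities [5], and cross-correlations by a tail bound for sums of independent Gaussian products. Autocorrelations are first split into two sums with independent terms. We keep the reduction to Gram entries from these papers, along with the observation that few of the entries are distinct. We replace all of the probabilistic estimates.

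Other approaches use the theory of quadratic forms. Rauhut [6] bounds the coherence of Rademacher Toeplitz matrices through decoupling and Khintchine inequalities. Sanandaji *et al.* [7] study Gaussian Toeplitz matrices through the eigenvalues of a covariance matrix, and note that a covering argument then gives the RIP. One can also apply the Hanson–Wright inequality [8] to each Gram entry, a route we discuss in Section IV. Much deeper methods allow nearly linear sparsity in related convolution models [9], [10]. Our subject is the square-root range considered in [3].

The identity we use is classical in other settings. For off-diagonal entries, it says that the likelihood ratio of a Gaussian regression or autoregression has mean one. This is the exponential martingale behind the self-normalized inequalities surveyed by de la Peña, Klass, and Lai [11], which Bercu and Touati [12] apply to autoregressive estimators. For diagonal entries, it is the chi-square moment generating function. Our contribution is to treat these as one substitution and to obtain the theorem from it directly.

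### B. Contributions

This work provides

- one identity, proved by a change of variables, that covers column norms, autocorrelations, and cross-correlations together;
- a proof of Theorem 1 of [3] from this identity and one use of Markov's inequality;
- a larger range of constants, $c_1+c_2^2\le\delta_S^2/32$ in place of $c_1+c_2^2=\delta_S^2/45$.

Section II defines the pilot matrix and lists its Gram entries. Section III contains the lemma and the theorem. Section IV compares the proof with earlier ones, and Section V closes the paper.

## II. System Model

### A. The Pilot Matrix

Consider one RE, shared by a set $\Omega$ of $\eta$ users whose delays lie in $\{0,\dots,D\}$. A pilot frame has length $S=P+D$, and $\mathbf s^{(j)}\in\mathbb C^P$ denotes the nonzero part of the pilot of user $j$. As in [3], the real and imaginary parts of all pilot symbols are independent $\mathcal N(0,\sigma_p^2)$ variables with $\sigma_p^2=1/(2P)$. The pilots are therefore independent, each with density

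$$
f(\mathbf s)=(P/\pi)^P\exp\left(-P\|\mathbf s\|_2^2\right).
$$

The matrix $\mathbf T=[\mathbf T^{(j_1)}\cdots\mathbf T^{(j_\eta)}]$ has one column for each user $j$ and delay $d$. That column consists of $d$ zeros, then $\mathbf s^{(j)}$, then $D-d$ zeros. The matrix satisfies the $(\tilde S,\delta_S)$-RIP if

$$
\left|\,\|\mathbf T\mathbf x\|_2^2-\|\mathbf x\|_2^2\,\right|\le\delta_S\|\mathbf x\|_2^2
$$

for every complex vector $\mathbf x$ with at most $\tilde S$ nonzero entries.

### B. The Gram Matrix

Let $\mathbf Z$ be the $P\times P$ shift matrix, with ones just below the diagonal and zeros elsewhere, and let $H$ denote the conjugate transpose. For $\ell\ge0$, the inner product of columns $(j,d)$ and $(m,d+\ell)$ is $(\mathbf s^{(j)})^H\mathbf Z^\ell\mathbf s^{(m)}$, which vanishes when $\ell\ge P$. Hence every nonzero entry of $\mathbf T^H\mathbf T-\mathbf I$ is, up to conjugation, one of the $\eta^2P$ numbers

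$$
\Delta_{jm\ell}=(\mathbf s^{(j)})^H\mathbf Z^\ell\mathbf s^{(m)}-\kappa_{jm\ell},
\qquad j,m\in\Omega,\quad 0\le\ell<P.
$$

Here $\kappa_{jm\ell}=1$ if $j=m$ and $\ell=0$, and $\kappa_{jm\ell}=0$ otherwise. Put

$$
\mu=\max_{j,m,\ell}|\Delta_{jm\ell}|.
$$

If $\mathbf x$ has at most $\tilde S$ nonzero entries, the triangle and Cauchy–Schwarz inequalities give

$$
\left|\mathbf x^H(\mathbf T^H\mathbf T-\mathbf I)\mathbf x\right|
\le\mu\|\mathbf x\|_1^2\le\tilde S\mu\|\mathbf x\|_2^2. \tag{1}
$$

So the RIP holds whenever $\mu\le\delta_S/\tilde S$.

## III. Proposed Approach

Suppose that a pilot $\mathbf s$ is strongly correlated with a delayed pilot $\mathbf y$. Subtracting a small multiple of $\mathbf y$ then shortens $\mathbf s$, which moves it to a point of exponentially larger density. The subtraction is a triangular map, so its effect on volume is known exactly. Since the density integrates to one, strong correlations must be rare. The following lemma makes this precise.

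**Lemma 1.** *Fix $j,m,\ell$, and write $\mathbf s=\mathbf s^{(j)}$, $\mathbf y=\mathbf Z^\ell\mathbf s^{(m)}$, and $\kappa=\kappa_{jm\ell}$. For every complex $z$ with $|z|<1$,*

$$
\mathbb E\exp\left(P\left[2\operatorname{Re}(z\,\mathbf s^H\mathbf y)-|z|^2\|\mathbf y\|_2^2\right]\right)=|1-z\kappa|^{-2P}. \tag{2}
$$

*Proof.* The random variable on the left is $f(\mathbf s-z\mathbf y)/f(\mathbf s)$. Condition on the pilots of all users other than $j$. The map $\mathbf s\mapsto\mathbf s-z\mathbf y$ is then affine, with linear part $\mathbf I-z\mathbf Z^\ell$ if $m=j$ and $\mathbf I$ otherwise. This matrix is triangular with every diagonal entry equal to $1-z\kappa$, so the real Jacobian of the map is $|1-z\kappa|^{2P}$. The conditional expectation is therefore

$$
\int_{\mathbb C^P}f(\mathbf s-z\mathbf y)\,d\mathbf s=|1-z\kappa|^{-2P}.\qquad\blacksquare
$$

We now prove Theorem 1 of [3]. Its probability bound is defined only for $\tilde S\ge2$, while the explicit bound (3) below also covers $\tilde S=1$.

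**Theorem 1.** *Let $\mathbf T$ be the Gaussian pilot matrix of Section II, with $D\ge1$, and let $\delta_S\in(0,1)$. For every sparsity level $\tilde S\ge1$,*

$$
\Pr\left(\mathbf T\text{ fails the }(\tilde S,\delta_S)\text{-RIP}\right)
\le4\eta^2P\exp\left(-\frac{P\delta_S^2}{8\tilde S^2}\right). \tag{3}
$$

*In particular, let $c_1,c_2>0$ satisfy $c_1+c_2^2\le\delta_S^2/32$. If*

$$
2\le\tilde S\le c_2\sqrt{P/\log L},\qquad L=4\eta(\eta+1)(P-1)+2\eta^2,
$$

*then $\mathbf T$ satisfies the $(\tilde S,\delta_S)$-RIP with probability at least $1-\exp\left(-c_1P/(\tilde S-1)^2\right)$.*

*Proof.* For $|z|\le1/2$, the power series of the logarithm gives $-\log|1-z\kappa|\le\operatorname{Re}(z\kappa)+|z|^2$. Also $\|\mathbf y\|_2^2\le\|\mathbf s^{(m)}\|_2^2\le1+\mu$. Inserting these two bounds in (2) shows that, for all $j,m,\ell$,

$$
\mathbb E\exp\left(P\left[2\operatorname{Re}(z\Delta_{jm\ell})-|z|^2(\mu+3)\right]\right)\le1. \tag{4}
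$$

Let $\epsilon=\delta_S/\tilde S<1$. Sum (4) over the $\eta^2P$ triples and the four values $z=\epsilon(\pm1\pm\mathrm i)/8$, each of which has $|z|^2=\epsilon^2/32$. For every realization of the pilots, some triple attains $\mu$, and for that triple one of the four values gives

$$
2\operatorname{Re}(z\Delta_{jm\ell})
=\frac\epsilon4\left(|\operatorname{Re}\Delta_{jm\ell}|+|\operatorname{Im}\Delta_{jm\ell}|\right)\ge\frac{\epsilon\mu}4.
$$

All terms of the sum are positive, so

$$
\mathbb E\exp\left(P\left[\frac{\epsilon\mu}{4}-\frac{\epsilon^2(\mu+3)}{32}\right]\right)\le4\eta^2P. \tag{5}
$$

When $\mu\ge\epsilon$ we have $\epsilon(\mu+3)\le4\mu$, so the bracket in (5) is at least $\epsilon\mu/8\ge\epsilon^2/8$. Markov's inequality gives $\Pr(\mu\ge\epsilon)\le4\eta^2P\,e^{-P\epsilon^2/8}$. Together with (1), this proves (3).

For the second claim, $L\ge2$ and the hypothesis on $\tilde S$ give

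$$
4\eta^2P\le2L\le L^2\le\exp\left(2c_2^2P/\tilde S^2\right).
$$

Since $\delta_S^2/8-2c_2^2\ge4c_1$ and $\tilde S\le2(\tilde S-1)$, the right side of (3) is at most

$$
\exp\left(-4c_1P/\tilde S^2\right)\le\exp\left(-c_1P/(\tilde S-1)^2\right).\qquad\blacksquare
$$

For pilot design, (3) says that the RIP fails with probability at most $p$ once $P\ge8\tilde S^2\delta_S^{-2}\log(4\eta^2P/p)$. Since $\mu$ does not involve $D$, the same event gives the RIP for every maximum delay.

## IV. Comparison with Earlier Proofs

The constants in [3] are $0<c_1<\delta_S^2/45$ and $c_2=\sqrt{\delta_S^2/45-c_1}$. Theorem 1 admits every such pair, with the same logarithmic factor and no added restriction on $P$, $D$, or $\eta$. The table shows what has been removed from the proof.

| Step | Proof in [3] | This proof |
|---|---|---|
| Column norms | Laurent–Massart inequalities | Lemma 1 |
| Cross-correlations | Product tail bound of [4], extended to complex variables | Lemma 1 |
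| Autocorrelations | Splitting into independent sums, then the product bound | Lemma 1 |
| Combining entries | Three union bounds with two thresholds | One sum with one threshold |
| Passing to the RIP | Gershgorin's theorem | Inequality (1) |
| Exponent obtained | $P\delta_S^2/(45(\tilde S-1)^2)$ | $P\delta_S^2/(8\tilde S^2)$ |

The splitting can also be avoided by citing the Hanson–Wright inequality [8], but that citation carries the whole probabilistic content of the theorem. A self-contained version of that route passes to the Hermitian parts of each quadratic form and bounds their operator and Frobenius norms. It then diagonalizes them, invokes unitary invariance, and multiplies the resulting moment generating functions.

Those steps are unnecessary here because we keep the term $|z|^2\|\mathbf y\|_2^2$ in (2). It completes the square, so the integral is read off from the diagonal of a triangular matrix. The extra term needs no tail estimate of its own, because $\|\mathbf y\|_2^2\le1+\mu$ and $\mu$ is the quantity already being bounded.

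## V. Conclusion

We have derived the restricted isometry theorem of Wheeler, Tripp, and Natarajan from one triangular change of variables and Markov's inequality. The proof handles all Gram entries together, cites no concentration result, and improves the constants.

Like the original theorem, the result concerns only the sensing matrix, and it requires a pilot length quadratic in the sparsity. It would be interesting to know whether a substitution involving many columns at once can give an equally elementary proof beyond that range.
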